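# Half a Dimension per Marginal: What Copula Factorization Gains over Joint Gaussian Mixtures under Ridge Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burda and Prokhorov (2013) argued that an infinite mixture estimates a multivariate density more precisely when it is factorized into marginals and a link. We prove a polynomial gain of this kind and determine its source.

The dimension $d$ is fixed. The data are coordinatewise increasing transforms of a sub-Gaussian vector whose log density is a sum of $\beta$-smooth ridge functions, $\beta\ge1$. The marginal maps are $C^2$ with $\beta$-smooth log derivatives, $k$ of them are nonlinear, and polynomial growth conditions are imposed. Up to logarithms, the worst-case posterior rate of the joint Dirichlet process Gaussian mixture with unrestricted component covariances is exactly
$$n^{-\beta/(2\beta+D+\kappa)},\qquad D=1+\tfrac12\min(k,d-1).$$
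Here $\kappa=2$ for an inverse-Wishart base measure and $\kappa=0$ for a Wishart one. The lower bound holds at a fixed density for every such choice of marginal maps. It extends to the posterior mean when $2\beta<D+\kappa$.

A factorized prior, whose link is a truncated Gaussian mixture on normal scores, attains $n^{-\beta/(2\beta+1+\kappa)}$ up to logarithms. For $\kappa=0$ this is the minimax rate.

JEL: C11, C14
Keywords: Copula; Dirichlet process mixture; posterior contraction; lower bound; curse of dimensionality

## 1. Joint and Factorized Kernel Mixtures

The Dirichlet process mixture of multivariate Gaussians is a standard Bayesian density estimator. Burda and Prokhorov (2013), henceforth BP, attribute its poor performance in several dimensions to the joint specification of the kernel. They propose to give each coordinate its own univariate mixture and to connect the coordinates by a nonparametric link. Their evidence of a gain is a simulation. Their theory concerns consistency, which cannot rank two consistent procedures.

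Such a ranking is delicate, because each component of the joint mixture has its own covariance matrix. A component can be thin in one direction and wide in all others, so the joint mixture can itself exploit low-dimensional structure. A proof that it falls behind must exclude every arrangement of such components.

We give this proof for dependence of projection pursuit type (Friedman, Stuetzle, and Schroeder, 1984). The log density of a latent vector $Z$ is a sum of ridge functions $V_m(a_m'z)$, and we observe $X_i=T_i^{-1}(Z_i)$. The copula depends only on the law of $Z$, while the maps $T_i$ control the marginals. The class includes Gaussian copulas and post-nonlinear independent component models (Taleb and Jutten, 1999), subject to the regularity conditions below.

With affine maps the joint mixture attains a rate whose exponent does not depend on $d$. Each nonlinear map adds one half to its effective dimension, up to a total of $(d+1)/2$ (Theorems 1 and 2). Factorization removes this loss (Theorem 3).

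The reason is geometric. A ridge is constant on hyperplanes, and the marginal maps bend these hyperplanes. A Gaussian of thickness $b$ can follow a level surface for a distance of order one in a flat direction, but only for a distance of order $\sqrt b$ in a curved one. An uncertainty principle shows that no arrangement of Gaussians does better. The factorized prior can straighten the surfaces before it fits the link.

In related work, Shen, Tokdar, and Ghosal (2013) obtain the rate $n^{-\beta/(2\beta+d)}$ for mixtures with one common covariance. Canale and De Blasi (2017) obtain $n^{-\beta/(2\beta+d+\kappa)}$ with component-specific covariances. Berenfeld, Rosa, and Rousseau (2022) use oriented covariances for densities near a manifold. Erb, Hangelbroek, and Ron (2019) show that signed sums of anisotropic Gaussians match curvelet approximation rates in $L_2(\mathbb R^2)$. Ma, Wu, and Yang (2024) bound the number of components needed to approximate Gaussian location mixtures. Giordani, Mun, and Kohn (2009) study mixture-of-normals copulas and marginal adaptation, and Kwon, Kim, Ohn, and Chae (2025) obtain structure-dependent rates for diffusion models. We know of no earlier result that identifies the exponent $D$ or separates the posterior rates of joint and factorized mixtures.

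Several of our tools are borrowed. Parabolic scaling is classical in harmonic analysis (Seeger, Sogge, and Stein, 1991; Candès and Donoho, 2004). We truncate products of expansions along a hyperbolic cross (Dũng, Temlyakov, and Ullrich, 2018). Our smoothness conditions resemble those of Kruijer, Rousseau, and van der Vaart (2010), and discretization by moment matching comes from Ghosal and van der Vaart (2001). The posterior arguments use the stick-breaking sieve of Shen et al. (2013), the summability method of Walker (2004) and Xing and Ranneby (2009), and the lower bound principle of Castillo (2008).

Section 2 defines the priors and the true density. Section 3 treats the joint mixture and Section 4 the factorized one. Section 5 concludes, and the Technical Appendix proves four auxiliary lemmas.

## 2. Priors and True Density

### 2.1. Setup

Let $\varphi(x;\theta)$ be the Gaussian density with parameter $\theta=(\mu,\Sigma)$. Let $\varphi_d$ be the standard Gaussian density on $\mathbb R^d$ and $\Phi$ the standard normal distribution function. The *joint prior* $\Pi_J$ is the law of
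$$f_P(x)=\int\varphi(x;\theta)\,dP(\theta)=\sum_{r\ge1}w_r\varphi(x;\theta_r),\qquad P\sim DP(\delta_0G),$$
written in stick-breaking order, with $\delta_0>0$ fixed.

Put $|\theta|=2+|\mu|+\|\Sigma\|+\|\Sigma^{-1}\|$. We say that $G$ has *type* $\kappa\ge0$ if it has a Lebesgue density $\pi$ satisfying:

- **G1.** $-\log\pi(\theta)\le C(1+|\mu|+\|\Sigma\|)^C(1+\|\Sigma^{-1}\|)^{\kappa/2}\log|\theta|$.
- **G2.** $\int\{|\theta|^c+\exp(c\|\Sigma^{-1}\|^{\kappa/2})\}\,dG<\infty$ for some $c>0$.

The normal–inverse-Wishart law has type 2. A normal mean with an independent Wishart covariance has type 0.

We write $h(f,g)=\|\sqrt f-\sqrt g\|_2$. The notation $A\lesssim B$ means $A\le CB\ell^C$, where $\ell$ is the logarithm of the current large parameter ($n$, $N$ or $\lambda$). The data are $n$ independent draws from $f_0$.

A posterior *contracts at rate $\varepsilon_n$ up to logarithms* if, for some $C$, it gives mass at most $1/n$ to $\{h(f,f_0)>\varepsilon_n(\log n)^C\}$ with probability tending to one. For the rates below, convexity of $h^2$ then gives the same rate for the posterior mean.

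### 2.2. Copula Kernel

For a mixing measure $P$ in dimension $d$, define a link density on $(0,1)^d$ by
$$c_P(u)=f_P(z)/\varphi_d(z),\qquad z_i=\Phi^{-1}(u_i).$$
The *factorized prior* $\Pi_F$ is the law of
$$f(x)=c_P\big(F_1(x_1),\dots,F_d(x_d)\big)\prod_{i=1}^df_i(x_i).\tag{2.1}$$
The $f_i$ are independent univariate Dirichlet process Gaussian mixtures with base measure of type $\kappa$, and $F_i$ are their distribution functions. Independently of them, $P\sim DP(\delta_0G_n)$, where $G_n$ is a measure of type $\kappa$ conditioned on
$$\Theta_n=\{|\mu|\le\sqrt{\log n},\ \|\Sigma\|\le1/4,\ \|\Sigma^{-1}\|\le n^3\}.$$

As in BP, the link is not constrained to have uniform margins. We replace their Bernstein kernels by Gaussian kernels, which can be oriented. The prior uses no knowledge of the smoothness or of the ridge directions.

### 2.3. The True Density

The $C^\gamma$ norm bounds all derivatives of order less than $\gamma$, together with the Hölder constant of order $\gamma-\lceil\gamma\rceil+1$ of the highest ones. Thus $C^1$ means Lipschitz. In the phrase "twice continuously differentiable", and in the abstract, we mean classical derivatives.

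Fix $L\ge1$. Let $\mathcal H^\gamma$ be the set of functions on $\mathbb R$ whose $C^\gamma$ norm on $[-R,R]$ is at most $L(1+R)^L$ for every $R\ge1$. Let $d\ge2$ and $\alpha,\beta\ge1$. We assume
$$f_0(x)=g(T(x))\prod_{i=1}^dT_i'(x_i),\qquad T(x)=(T_1(x_1),\dots,T_d(x_d)),\tag{2.2}$$
under the following conditions.

- **A1.** $g$ is a density with $\log g(z)=\sum_{m=1}^MV_m(a_m'z)$, where $V_m\in\mathcal H^\beta$ and $|a_m|\le L$. Moreover $g(z)\le Le^{-|z|^2/L}$.
- **A2.** Each $T_i$ is increasing, $T_i\in\mathcal H^{\alpha+1}$, $\log T_i'\in\mathcal H^\alpha$, and $|T_i(x)|\ge|x|^{1/L}/L-L$.

These conditions imply
$$f_0(x)\le Ce^{-c|x|^\tau}\quad\text{for some }c,\tau>0.\tag{2.3}$$
Let $k$ be the number of non-affine $T_i$, and order the coordinates so that these come first. Define
$$D=1+\frac{\min(k,d-1)}2,\qquad s_J=\min\Big\{\frac{\alpha}{1+\kappa},\frac{\beta}{D+\kappa}\Big\},\qquad s_F=\frac{\min(\alpha,\beta)}{1+\kappa}.$$
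All our upper bounds are uniform over A1–A2 for given $d,k,M,L,\alpha,\beta$.

## 3. The Rate of the Joint Mixture

### 3.1. Upper Bound

For a matrix $Q\ge0$, let $\mathcal C(Q)$ be the cone of finite functions
$$x\mapsto e^{-x'Qx/2}\int e^{t'x}\nu(dt),\qquad\nu\ge0.$$
It is closed under nonnegative sums and integrals with finite values. We use three further properties.

1. $\mathcal C(Q)\,\mathcal C(Q')\subset\mathcal C(Q+Q')$.
2. If $u\in\mathcal C(Q)$, then $u(Ax+b)\in\mathcal C(A'QA)$.
3. If $Q>0$, then $\mathcal C(Q)$ consists of the location mixtures of $\varphi(\cdot;\mu,Q^{-1})$ with nonnegative, possibly infinite, mixing measure.

In particular every $\mathcal C(Q)$ contains the positive constants, so $\mathcal C(Q)$ increases with $Q$.

A *window of scale $b$* is the indicator of a cube of side $b$ convolved with $N(0,b^2I)$. It belongs to $\mathcal C(b^{-2}I)$, and the windows of a tiling sum to one.

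**Proposition 1.** *Let $f$ be a density on $\mathbb R^d$, $d\ge1$, that satisfies (2.3) and*
$$\log f(x)=\sum_iW_i(x_i)+\sum_{m=1}^MV_m(a_m'T(x)).$$
*Suppose $W_i\in\mathcal H^\alpha$, $V_m\in\mathcal H^\beta$, $T_i\in\mathcal H^{\alpha+1}$, $|a_m|\le L$, and $T_i$ is affine for $i>k$. For all large $N$ there is a finite Gaussian mixture $q$ with $h(f,q)\lesssim N^{-s_J}$ whose components satisfy*
$$\sum_r\|\Sigma_r^{-1}\|^{\kappa/2}\lesssim N,\qquad|\mu_r|\lesssim1,\qquad\|\Sigma_r\|\le\tfrac15,\qquad\|\Sigma_r^{-1}\|\lesssim N^2.\tag{3.1}$$

**Proof of Proposition 1:**

Let $\ell=\log N$ and $s=s_J$. Call a quantity *negligible* if it is $O(e^{-c\ell^2})$.

*Step 1: reduction to bounded functions.* The mass of $f$ outside $[-R,R]^d$ is negligible for $R=\ell^{2/\tau}$. Let $\rho=\ell^{-A}$. For $z\in[-2R,2R]^d$ define
$$\tilde W_i(v)=W_i(z_i+\rho v)-W_i(z_i),\qquad t_{mi}(v)=\rho^{-1/2}a_{mi}\{T_i(z_i+\rho v)-T_i(z_i)\},$$
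$$\tilde V_m(t)=V_m(a_m'T(z)+\rho^{1/2}t)-V_m(a_m'T(z)).$$
For a large constant $A$, these functions have $C^\alpha$, $C^{\alpha+1}$ and $C^\beta$ norms at most one on $[-2d,2d]$, respectively.

Multiply $\tilde W_i$, $\tilde V_m$, and the $t_{mi}$ with $i\le k$ by a fixed smooth cutoff that equals one on $[-d,d]$ and is supported in $[-2d,2d]$. The remaining $t_{mi}$ are linear and are left unchanged. Then
$$\Psi_z(v)=\prod_ie^{\tilde W_i(v_i)}\prod_me^{\tilde V_m(\sum_it_{mi}(v_i))}$$
lies between two positive constants, and $f(z+\rho v)=f(z)\Psi_z(v)$ for $|v|_\infty\le1$.

Take the windows $\chi_z$ of a tiling of scale $\rho/\ell$ whose centers $z$ lie in $[-2R,2R]^d$. There are $\lesssim1$ of them, and each has negligible mass outside $|x-z|_\infty\le\rho$. Hence
$$\tilde f(x)=\sum_zf(z)\chi_z(x)\Psi_z((x-z)/\rho)$$
is at negligible $L_1$ distance from $f$. We now fix $z$ and use the variable $v$, in which $\chi_z$ becomes a window $\chi$ of scale $1/\ell$.

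*Step 2: expansion.* Lemma 1 gives
$$e^{\tilde V_m(t)}=\sum_{j\ge0}2^{-j\beta}e^{V_{mj}(2^jt)},$$
where the $V_{mj}$ and their derivatives of each order are bounded uniformly in $j$. With a Gaussian kernel it also gives $e^{\tilde W_i}=\sum_{l_i\ge0}u_{i,l_i}$, where $u_{i,l_i}\in\mathcal C(C4^{l_i})$ and $u_{i,l_i}\le C2^{-\alpha l_i}$.

Multiplying the first expansions over $m$ produces terms indexed by $j=(j_1,\dots,j_M)$. Write $|j|=\sum_mj_m$ and $\sigma=2^{-\max_mj_m/2}$. Multiply the $j$th term by the partition of unity formed by windows $\chi_{j\zeta}$ of scale $\sigma/\ell$ in the first $k$ coordinates, with centers $\zeta$. If $k=0$, use the single window 1.

Where $\max_{i\le k}|v_i-\zeta_i|\le\sigma$, Taylor expansion gives
$$\sum_it_{mi}(v_i)=c_m+b_m'v+\sigma^2\sum_{i\le k}\varrho_{mi}\Big(\frac{v_i-\zeta_i}{\sigma}\Big),\qquad|b_m|\le C.\tag{3.2}$$
Since $\alpha\ge1$, the remainders $\varrho_{mi}$ have bounded $C^{\alpha+1}$ norms on $\mathbb R$ after a cutoff. Use the right side of (3.2) for all $v$ in the term carrying $\chi_{j\zeta}$. Both versions of that term are at most $C2^{-\beta|j|}\chi_{j\zeta}$. Summing over $\zeta$ and $j$, this changes $\Psi_z$ by a uniformly negligible amount.

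Because $2^{j_m}\sigma^2\le1$, Lemma 2 applies to the $m$th factor with $\gamma=\alpha+1$ and variables
$$y_0=2^{j_m}(c_m+b_m'v),\qquad y_i=(v_i-\zeta_i)/\sigma\quad(1\le i\le k).$$
This introduces indices $l_{m0},\dots,l_{mk}$. Collect all the $l_{mi}$ and $l_i$ in a multi-index $l$, with sum $|l|$. Up to a uniformly negligible error,
$$\Psi_z=\sum_{j,\zeta,l}u_{j\zeta l},\qquad0\le u_{j\zeta l}\le C2^{-\beta|j|-\alpha|l|}\chi_{j\zeta}.\tag{3.3}$$
Moreover $\chi u_{j\zeta l}\in\mathcal C(Q)$, where, with $Q_0=I+\sigma^{-2}\sum_{i\le k}e_ie_i'$,
$$Q=C\ell^2\Big\{Q_0+\sum_m4^{j_m+l_{m0}}b_mb_m'+\sum_m\sum_{i\le k}4^{l_{mi}}\sigma^{-2}e_ie_i'+\sum_i4^{l_i}e_ie_i'\Big\}.$$
Adding $uu'$ to a matrix that dominates $Q_0$ multiplies its determinant by at most $1+u'Q_0^{-1}u$. If $k=d$, then $4^{j_m}b_m'Q_0^{-1}b_m\le C2^{j_m}$. Therefore
$$\Big(\frac{\det Q}{\det Q_0}\Big)^{1/2}\lesssim\begin{cases}2^{|l|+|j|},&k<d,\\2^{|l|+|j|/2},&k=d,\end{cases}\qquad\|Q\|\lesssim4^{|j|+|l|}.\tag{3.4}$$

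*Step 3: truncation.* Put $\omega=2^{(D+\kappa)|j|+(1+\kappa)|l|}$, so that $2^{-\beta|j|-\alpha|l|}\le\omega^{-s}$. At most $(i+2)^C$ pairs $(j,l)$ have $2^i\le\omega<2^{i+1}$. By (3.3), discarding the terms with $\omega>N$ changes $\Psi_z$ by $\lesssim N^{-s}$ uniformly, and $\lesssim1$ pairs $(j,l)$ remain.

Since $\Psi_z$ is bounded below, the resulting function $f^N$ satisfies $|f^N-\tilde f|\lesssim N^{-s}\tilde f$. The inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$ gives $h(\tilde f,f^N)\lesssim N^{-s}$.

*Step 4: discretization.* Each retained $\chi u_{j\zeta l}$ is a location mixture with covariance $Q^{-1}$. Consider the box
$$B_\zeta=\{|v|_\infty\le1,\ \max_{i\le k}|v_i-\zeta_i|\le\sigma\}.$$
By (3.3), the total mass of the retained terms outside their boxes is negligible. A Gaussian centered outside a convex set puts at least half of its mass outside that set. We may therefore discard all means outside $B_\zeta$.

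The box has bounded $Q_0$-diameter and $Q\ge Q_0$. It thus splits into at most $C(\det Q/\det Q_0)^{1/2}$ cells of $Q$-diameter at most one. There are $\lesssim\sigma^{-k}\le2^{k|j|/2}$ nonempty boxes. By (3.4), the pair $(j,l)$ contributes $\lesssim2^{D|j|+|l|}$ cells.

On each cell, Carathéodory's theorem replaces the mixing measure $\nu$ by a measure $\tilde\nu$ with $\lesssim1$ atoms and the same moments up to degree $\lceil\ell^2\rceil$. Choose coordinates in which $Q=I$ and the cell lies in the unit ball. Writing $|\nu|$ for total mass,
$$\|\varphi_d*(\nu-\tilde\nu)\|_1^2\le\int\frac{\{\varphi_d*(\nu-\tilde\nu)\}^2}{\varphi_d}=\iint e^{\mu'\tilde\mu}\,d(\nu-\tilde\nu)\,d(\nu-\tilde\nu)\le4|\nu|^2\sum_{i>\ell^2}\frac1{i!}.$$
The total error is negligible.

By (3.4), the atoms belonging to $(j,l)$ have $\sum\|Q\|^{\kappa/2}\lesssim\omega\le N$, and each has $\|Q\|\lesssim N^2$. Return to the variable $x$ and sum over $z$. Normalizing the result at most doubles its Hellinger distance from $f$. This gives $q$ and (3.1). $\square$

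**Theorem 1.** *Under A1–A2, the posterior from $\Pi_J$ with a base measure of type $\kappa$ contracts at rate $n^{-s_J/(2s_J+1)}$ up to logarithms.*

**Proof of Theorem 1:**

Apply Proposition 1 with $W_i=\log T_i'$ and $N=n^{1/(2s_J+1)}$. Lemma 3(c) then gives the prior mass condition of Lemma 4. Parts (a) and (b) of Lemma 3, with $b=1$, give its remaining conditions. $\square$

### 3.2. Lower Bound

The next theorem shows that $D$ cannot be lowered for any particular choice of marginal maps. The latent vector in its proof is a rotation of independent components, only one of which is non-Gaussian.

**Theorem 2.** *Let $T_1,\dots,T_d$ satisfy A2 and be twice continuously differentiable, with exactly $k$ of them non-affine. There is a density $g$ satisfying A1, for a suitable $L$, such that $f_0$ in (2.2) has the following properties for some $C$.*

*(i) For all large $N$, every mixture of $N$ Gaussians is at $L_1$ distance at least $N^{-\beta/D}(\log N)^{-C}$ from $f_0$.*

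*(ii) Suppose that $G$ has type $\kappa$ and $\beta/(D+\kappa)\le\alpha/(1+\kappa)$. Then, in probability,*
$$\Pi_J\Big(\|f-f_0\|_1\le n^{-\beta/(2\beta+D+\kappa)}(\log n)^{-C}\ \Big|\ \text{data}\Big)\to0.$$

*(iii) If in addition $2\beta<D+\kappa$, the posterior mean is at $L_1$ distance at least $n^{-\beta/(2\beta+D+\kappa)}(\log n)^{-C}$ from $f_0$ with probability tending to one.*

**Proof of Theorem 2:**

*Step 1: the link.* Let $p=\min(k+1,d)$, so that $D=(p+1)/2$. Each non-affine $T_i$ has an interval on which $T_i''$ is nonzero and of one sign. Choose $a_i=\pm p^{-1/2}$ for $i\le p$, with $a_iT_i''>0$ on that interval when $i\le k$. Put $a_i=0$ for $i>p$.

Regard $U(x)=a'T(x)$ as a function on $\mathbb R^p$. On a neighborhood of some closed ball $\Omega\subset\mathbb R^p$,
$$\nabla^2U\ge c\sum_{i<p}e_ie_i',\qquad|\partial_pU|\ge c.\tag{3.5}$$
For $\xi_j\in[-1,1]$, to be chosen below, define
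$$g(z)=\varphi_d(z)\{1+\Upsilon(a'z)\},\qquad\Upsilon(t)=\sum_{j\ge1}\xi_j\frac{2^{-j\beta}}{4j^2}\sin(2^jt).$$
The function $\Upsilon$ is odd, is bounded by $1/2$, and has bounded $C^\beta$ norm. Hence $g$ is a density satisfying A1.

Marginalizing to the first $p$ coordinates preserves Gaussian mixtures. It does not increase $L_1$ distance, Hellinger distance, or $\|\Sigma^{-1}\|$. We therefore work with these marginals and keep the same notation. Then $f_0=f_*\{1+\Upsilon(U)\}$, where $f_*$ is a bounded, continuous, positive product density on $\mathbb R^p$.

*Step 2: wave packets.* Let $\lambda=2^j$ and $\ell=\log\lambda$. For $z\in\Omega$ put $\eta=\lambda\nabla U(z)$, $\nu=\eta/|\eta|$, and
$$\Gamma_z=\frac{\ell^2}{\lambda^2}\nu\nu'+\frac1{\lambda\ell}(I-\nu\nu').$$
Define
$$\varphi^z(x)=\varphi(x;z,\Gamma_z),\qquad I_z(f)=\int\varphi^z(x)e^{-\mathrm i\eta'(x-z)}f(x)\,dx.$$

Under $\varphi^z$, the mean of $\lambda|x-z|^2$ is $O(1/\ell)$. In $I_z(f_*\sin\lambda U)$ we may therefore replace $f_*$ by $f_*(z)$ and $U$ by its tangent at $z$, with error $o(1)$. One of the two exponentials in the sine then integrates to one in modulus. The other integrates to $e^{-2\eta'\Gamma_z\eta}=o(1)$. Hence, uniformly on $\Omega$,
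$$|I_z(f_*\sin\lambda U)|=f_*(z)/2+o(1).$$

Draw the $\xi_j$ independently and uniformly from $[-1,1]$. Given the other coefficients, $I_z(f_0)$ is affine in $\xi_j$, with slope of modulus at least $c2^{-j\beta}j^{-2}$. With $\epsilon_j=c2^{-j\beta}j^{-4}$, the probability that $|I_z(f_0)|<\epsilon_j$ is thus at most $j^{-2}$.

Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma now let us fix a sequence $(\xi_j)$ such that, for all large $j$,
$$\Omega_j=\{z\in\Omega:|I_z(f_0)|\ge\epsilon_j\}\quad\text{has volume at least }|\Omega|/2.\tag{3.6}$$

Set $A=2(p+\beta+1)$. If $(z-x)'\Gamma_z^{-1}(z-x)\le A\ell$, then
$$|z-x|\lesssim\lambda^{-1/2},\qquad|\nu'(z-x)|\lesssim\lambda^{-1}.\tag{3.7}$$
The normal $\nu$ is Lipschitz in $z$. For fixed $x$, all such $z$ therefore lie in a box with one side $\lesssim\lambda^{-1}$ and $p-1$ sides $\lesssim\lambda^{-1/2}$. Its volume is $\lesssim\lambda^{-D}$. For these $z$ we have $\varphi^z(x)\lesssim\lambda^D$, and for all other $z$ we have $\varphi^z(x)\le\lambda^{p-A/2}\le1$. Thus
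$$\sup_x\int_\Omega\varphi^z(x)\,dz\lesssim1,\qquad\text{and so}\qquad\int_\Omega|I_z(u)|\,dz\lesssim\|u\|_1.\tag{3.8}$$

*Step 3: one Gaussian reaches few packets.* For any $\theta=(\mu,\Sigma)$, the formula for a product of Gaussian densities gives
$$|I_z(\varphi(\cdot;\theta))|\le\lambda^p\exp\Big\{-\tfrac12(z-\mu)'(\Sigma+\Gamma_z)^{-1}(z-\mu)-\tfrac12\eta'(\Sigma^{-1}+\Gamma_z^{-1})^{-1}\eta\Big\}.$$
Call $\theta$ *active at $z$* if both quadratic forms are at most $A\ell$. An inactive component has $|I_z|\le\lambda^{-\beta-1}$. We claim that
$$|\{z\in\Omega:\theta\text{ is active at }z\}|\lesssim\lambda^{-D},\tag{3.9}$$
and that this set is empty unless $\|\Sigma^{-1}\|\ge c\lambda^2/\ell$.

For positive definite $S_1,S_2$ we have
$$y'(S_1+S_2)^{-1}y=\min_{y_1+y_2=y}\big(y_1'S_1^{-1}y_1+y_2'S_2^{-1}y_2\big).$$
Suppose $\theta$ is active at $z$. This identity gives a point $x$ satisfying (3.7) and $(x-\mu)'\Sigma^{-1}(x-\mu)\le A\ell$. It also gives a splitting $\eta=\eta_1+\eta_2$ with $\eta_1'\Sigma\eta_1\le A\ell$ and $\eta_2'\Gamma_z\eta_2\le A\ell$.

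The last inequality makes the component of $\eta_2$ along $\nu$ equal to $o(\lambda)$, and its orthogonal component $\lesssim\sqrt\lambda$. Therefore
$$\eta_1=\lambda\vartheta(\nu+e),\qquad\vartheta\asymp1,\qquad|e|\lesssim\lambda^{-1/2}.$$
Together with $\eta_1'\Sigma\eta_1\le A\ell$, this proves the assertion about $\|\Sigma^{-1}\|$.

Let $\theta$ also be active at $\tilde z$, with corresponding $\tilde x$ and $\tilde\nu$, and put $\Delta=z-\tilde z$. The Cauchy–Schwarz inequality in the metric $\Sigma$ gives $|\eta_1'(x-\tilde x)|\le2A\ell$. Hence
$$|\nu'(x-\tilde x)|\lesssim\lambda^{-1}+\lambda^{-1/2}|x-\tilde x|.$$
Now write
$$\nu'\Delta=\nu'(z-x)+\nu'(x-\tilde x)+\tilde\nu'(\tilde x-\tilde z)+(\nu-\tilde\nu)'(\tilde x-\tilde z).$$
Using (3.7), the bound $|\nu-\tilde\nu|\le C|\Delta|$, and symmetry, we obtain
$$|\nu'\Delta|+|\tilde\nu'\Delta|\lesssim\lambda^{-1}+\lambda^{-1/2}|\Delta|.\tag{3.10}$$

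The first inequality in (3.5) gives
$$c\sum_{i<p}\Delta_i^2\le\{\nabla U(z)-\nabla U(\tilde z)\}'\Delta\le C(|\nu'\Delta|+|\tilde\nu'\Delta|).$$
The second gives $|\Delta|^2\le C\{\sum_{i<p}\Delta_i^2+(\nu'\Delta)^2\}$. Since $\Omega$ is bounded, (3.10) yields $|\Delta|^2\lesssim\lambda^{-1}+\lambda^{-1/2}|\Delta|$. Thus $|\Delta|\lesssim\lambda^{-1/2}$, and (3.10) then gives $|\nu'\Delta|\lesssim\lambda^{-1}$. The active set lies in a box of volume $\lesssim\lambda^{-D}$, which proves (3.9).

*Step 4: proof of (i) and (ii).* Let $q$ be a Gaussian mixture of total weight at most one. Let $E\subset\Omega$ be the union of the active sets of its components, and suppose $|E|\le|\Omega|/4$. On $\Omega_j\setminus E$ we have $|I_z(q)|\le\lambda^{-\beta-1}\le\epsilon_j/2$. By (3.6) and (3.8),
$$\lambda^{-\beta}\lesssim\int_{\Omega_j\setminus E}|I_z(f_0-q)|\,dz\lesssim\|f_0-q\|_1.\tag{3.11}$$
For (i), choose $j$ with $\lambda^D\asymp N(\log N)^B$, where $B$ is a large constant. Then (3.9) gives $|E|\le|\Omega|/4$, and (3.11) applies.

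For (ii), put $s=s_J=\beta/(D+\kappa)$ and $N=n^{1/(2s+1)}$. By the proof of Theorem 1 and Lemma 4(a), with probability tending to one the posterior gives mass at least $1-1/n$ to the set $\mathcal S_H$ of Lemma 3, with $b=1$ and $H\lesssim N$.

Choose $j$ with $\lambda^{D+\kappa}\asymp N(\log n)^B$. The powers of logarithms hidden in $\lesssim$ below do not depend on $B$. For $f\in\mathcal S_H$, let $q$ consist of its first $H$ components, so that $\|f-q\|_1\le1/n$. Only $\lesssim H\lambda^{-\kappa}$ of these components can have $\|\Sigma^{-1}\|\ge c\lambda^2/\ell$. Therefore
$$|E|\lesssim(\log n)^{-B},\qquad N^{-s}(\log n)^{-Bs}\lesssim\epsilon_j.\tag{3.12}$$
For large $B$, (3.11) proves (ii).

*Step 5: proof of (iii).* Let $u_z=\overline{I_z(f_0)}/|I_z(f_0)|$ and consider the affine functional
$$\mathcal L(f)=\int_{\Omega_j}\operatorname{Re}\{u_zI_z(f_0-f)\}\,dz.$$
By (3.8), $|\mathcal L(f)|\lesssim\|f-f_0\|_1$.

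Take $f\in\mathcal S_H$ with $h(f,f_0)\lesssim N^{-s}$. The region $\Omega_j\setminus E$ contributes at least $\epsilon_j|\Omega|/8$ to $\mathcal L(f)$, apart from an error $\lesssim1/n$.

To bound the contribution of $E$, put $m(x)=\int_E\varphi^z(x)\,dz$. Then $m\lesssim1$ and $\int m=|E|$. Since $f_0$ is bounded and
$$|f-f_0|\le2\sqrt{f_0}\,|\sqrt f-\sqrt{f_0}|+(\sqrt f-\sqrt{f_0})^2,$$
that contribution has modulus at most
$$\int m|f-f_0|\lesssim|E|^{1/2}h(f,f_0)+h^2(f,f_0)\lesssim N^{-s}(\log n)^{-B/2}.$$
By hypothesis $s<1/2$. Hence (3.12) shows that $\mathcal L(f)\ge c\epsilon_j$ for large $B$.

By Theorem 1, with probability tending to one, such $f$ carry all but $2/n$ of the posterior mass. Averaging gives $\mathcal L(\bar f)\ge c\epsilon_j/2$ for the posterior mean $\bar f$. This proves (iii). $\square$

## 4. The Rate of the Factorized Mixture

**Theorem 3.** *Under A1–A2, the posterior from $\Pi_F$ contracts at rate $n^{-s_F/(2s_F+1)}$ up to logarithms, whatever the value of $k$.*

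**Proof of Theorem 3:**

Put $s=s_F$ and $N=n^{1/(2s+1)}$.

*Step 1: a convenient representation.* Dividing $T$ by a large constant and rescaling $g$ leaves $f_0$ unchanged. We may therefore assume $g(z)\le Ce^{-8|z|^2}$.

Define $F_i^0=\Phi\circ T_i$, with density $f_i^0$, and $c_0(u)=g(z)/\varphi_d(z)$, where $z_i=\Phi^{-1}(u_i)$. Then $f_0=c_0(F^0)\prod_if_i^0$.

Because $\beta\ge1$, the gradient of $\log g$ grows at most polynomially. Differentiation in $u_i$ introduces a factor of at most $Ce^{|z|^2/2}$, which the decay of $\sqrt{c_0}$ absorbs. So $\sqrt{c_0}$ is bounded and Lipschitz on $(0,1)^d$.

Let $f$ have the form (2.1). Pass through the intermediate density $c_0(F)\prod_if_i$, and use $\|F_i-F_i^0\|_\infty\le h(f_i,f_i^0)$ and the invariance of $h$ under bijections. This gives
$$h(f_0,f)\le C\sum_ih(f_i,f_i^0)+h(g,f_P).\tag{4.1}$$

*Step 2: prior mass.* Proposition 1 applies to $g$ with identity maps and $k=0$. It also applies to each $f_i^0$ in dimension one, since $\log f_i^0=-T_i^2/2+\log T_i'+\text{const}$. In both cases its exponent is $s$.

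The mass of $g$ outside the ball of radius $\frac12\sqrt{\log n}$ is $O(1/n)$. The approximant of $g$ thus has mass $\lesssim N^{-2s}$ there. Its components centered outside that ball have total weight $\lesssim N^{-2s}$, so we may delete them and renormalize at a Hellinger cost $\lesssim N^{-s}$.

Apply Lemma 3(c) to the $d+1$ independent Dirichlet processes. With prior probability at least $\exp\{-N(\log n)^C\}$, the right side of (4.1) is $\lesssim N^{-s}$, and each of $f_P,f_1,\dots,f_d$ is at least $1/(2n)$ times the $N(0,I/5)$ density in its dimension.

On this event $|\Phi^{-1}(F_i(x_i))|^2\le C(\log n+x_i^2)$. Hence $f(x)\ge n^{-C}e^{-C|x|^2}$, and the prior mass condition of Lemma 4 holds.

*Step 3: the sieve.* For $\theta\in\Theta_n$, the link $\varphi(z;\theta)/\varphi_d(z)$ and its first derivatives in $u$ are bounded by
$$n^C(1+|z|)\exp(-2|z-\mu|^2+|z|^2)\le n^{C_1}.$$
The same bound holds for $c_P$. Two densities $f,\tilde f$ of the form (2.1) therefore satisfy
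$$\|f-\tilde f\|_1\le\|f_P-f_{\tilde P}\|_1+Cn^{C_1}\sum_i\|f_i-\tilde f_i\|_1.$$
Apply parts (a) and (b) of Lemma 3 with $b=C_1+1$ to each process, using a common exponent $t$. Products of the resulting cells have $L_1$ diameter $O(1/n)$, and the sums of $t$th powers of their probabilities multiply. Lemma 4 completes the proof. $\square$

For $\kappa=0$, $k\ge1$ and large $L$, this rate is minimax up to logarithms. Indeed, perturbing one standard normal coordinate on a compact interval, through either a ridge $V_m$ or the map $T_1$, embeds the usual univariate Hölder problems of smoothness $\beta$ and $\alpha$. Their minimax lower bound is $n^{-\gamma/(2\gamma+1)}$ with $\gamma=\min(\alpha,\beta)$ (Tsybakov, 2009, Chapter 2).

## 5. Conclusions

We have $s_J<s_F$ exactly when $k\ge1$ and $\beta/(D+\kappa)<\alpha/(1+\kappa)$. Throughout this range Theorem 2 shows that the joint rate is attained, so factorization improves the worst-case rate by a power of $n$. Outside this range the two upper bounds coincide.

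For example, take $\alpha=\beta=2$ and $k=d$, and omit logarithms.

| Base measure | Joint, $d=3$ (exact) | Joint, $d=15$ (exact) | Factorized, any fixed $d$ (upper bound) |
|---|---|---|---|
| Wishart | $n^{-1/3}$ | $n^{-1/6}$ | $n^{-2/5}$ |
| Inverse-Wishart | $n^{-1/4}$ | $n^{-1/7}$ | $n^{-2/7}$ |

The loss is caused by the marginals. If we keep the copula of Theorem 2 and make the maps affine, Theorem 1 gives the joint mixture the factorized rate.

The results have limits. The dimension is fixed, and the logarithmic factors depend on $d$ and $M$. The factorized prior depends on $n$ through $\Theta_n$, and we make no claim about the rate of BP's Bernstein link. We have not determined the exact rate of the joint posterior mean when $2\beta\ge D+\kappa$.

## 6. Technical Appendix

Call $\psi>0$ on $\mathbb R^r$ *$(\gamma,q)$-regular* if, for all $y$ and $v$,

- $\psi(y+v)\le C(1+|v|)^q\psi(y)$, and
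- the $C^\gamma$ norm of $\psi$ on the unit ball around $y$ is at most $C\psi(y)$.

The exponential of a function with bounded $C^\gamma$ norm is $(\gamma,0)$-regular. Write $K_b=b^{-r}K(\cdot/b)$.

**Lemma 1.** *Let $\psi$ be $(\gamma,q)$-regular, and let $K$ be a probability density with $\int|v|^{q+1}K<\infty$. Then $\psi=\sum_{j\ge0}\psi_j$, where for every multi-index $e$*
$$c2^{-j\gamma}\psi\le\psi_j\le C2^{-j\gamma}\psi,\qquad|\partial^e\psi_j|\le C_e2^{j|e|-j\gamma}\psi,$$
*and $\psi_j=K_{\sigma_02^{-j}}*p_j$ with $p_j\ge0$. The constants, including $\sigma_0\in(0,1]$, depend only on $r,\gamma,q,K$ and the regularity constant.*

*Proof.* The Taylor polynomial of $\psi$ at $y$ approximates $\psi(y+v)$ within $C|v|^\gamma(1+|v|)^q\psi(y)$. Let $\Lambda$ be a real Schwartz function whose Fourier transform equals one near zero and vanishes outside the unit ball. Its moments of positive order vanish, so
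$$|\Lambda_b*\psi-\psi|\le Cb^\gamma\psi\qquad(b\le1).$$
Put $b_j=b_02^{-j}$, $S_{-1}=0$,
$$S_j=(1-2^{-(j+1)\gamma})\,\Lambda_{b_j}*\psi,\qquad\psi_j=S_j-S_{j-1}.$$
Then $\sum_j\psi_j=\psi$. With $A_j=2^{-j\gamma}(1-2^{-\gamma})$ and $b_0$ small, we have $A_j\psi/2\le\psi_j\le2A_j\psi$.

Let $\tilde\Lambda$ be a real Schwartz function whose Fourier transform equals one on the unit ball. The functions $u=\tilde\Lambda_{b_j}*u$ with $\|u\|=\sup|u|/\psi<\infty$ form a Banach space that contains $\psi_j$. On this space $\|\partial^eu\|\le C_eb_j^{-|e|}\|u\|$, which gives the derivative bounds.

The operator $\mathcal Ku=K_{\delta b_j}*u$ preserves the space. The gradient bound and the moment condition give $\|I-\mathcal K\|\le C\delta\le1/5$ for small $\delta$. The Neumann series $p_j=\sum_{i\ge0}(I-\mathcal K)^i\psi_j$ satisfies $\mathcal Kp_j=\psi_j$ and $\|p_j-\psi_j\|\le A_j/2$. Hence $p_j\ge0$. $\square$

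**Lemma 2.** *Let $\gamma\ge2$. Suppose $V$ has bounded $C^{r\gamma+1}$ norm on $\mathbb R^r$ and $t_1',\dots,t_r'$ have bounded $C^{\gamma-1}$ norms on $\mathbb R$. Then*
$$e^{V(t_1(y_1),\dots,t_r(y_r))}=\sum_{l\in\mathbb N_0^r}u_l(y),\qquad u_l\in\mathcal C\big(C\operatorname{diag}(4^{l_i})\big),\qquad u_l\le C2^{-\gamma|l|}.$$

*Proof.* Apply Lemma 1 to $e^V$ with smoothness $r\gamma+1$ and the product kernel whose factors are $K^1(t)=(2/\pi)(1+t^2)^{-2}$. With $\sigma_j=\sigma_02^{-j}$, the left side becomes
$$\sum_j\int\prod_iK^1_{\sigma_j}(t_i(y_i)-z_i)\,p_j(z)\,dz,$$
and the $j$th summand is at most $C2^{-j(r\gamma+1)}$.

Every derivative of $K^1$ is bounded by a multiple of $K^1$, and $K^1(t+v)\le C(1+|v|)^4K^1(t)$. Hence
$$v\mapsto K^1\big(\{t_i(\sigma_jv)-z_i\}/\sigma_j\big)$$
is $(\gamma,4)$-regular, uniformly in $j$ and $z_i$.

Apply Lemma 1 to this function with a Gaussian kernel. As a function of $y_i$, its term of index $n_i$ lies in $\mathcal C(C4^{j+n_i})$ and is at most $C2^{-\gamma n_i}$ times the function itself. The construction uses only convolutions and series, so it is measurable in $z_i$.

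Multiply over $i$, integrate against $p_j$, and put $l_i=j+n_i$. The resulting term lies in $\mathcal C(C\operatorname{diag}(4^{l_i}))$ and is at most $C2^{-j-\gamma|l|}$. Summing over $j$ for fixed $l$ finishes the proof. $\square$

**Lemma 3.** *Let the base measure have type $\kappa$, or be such a measure conditioned on $\Theta_n$. Fix $b\ge1$. For $(\log n)^2\le H\le n$ define*
$$\mathcal S_H=\Big\{\sum_{r>H}w_r\le n^{-b},\ \sum_{r\le H}\|\Sigma_r^{-1}\|^{\kappa/2}\le C_0H\Big\}.$$
*For a suitable $C_0$ and all large $n$, the following hold.*

*(a) $\Pi(\mathcal S_H^c)\le2e^{-H}$.*

*(b) For some $t\in[1/2,1)$, the set $\mathcal S_H$ has a countable partition into cells $A$ of $L_1$ diameter at most $4n^{-b}$ with $\sum_A\Pi(A)^t\le e^{CH\log n}$.*

*(c) Let $q$ satisfy (3.1) with $N=n^c$, $0<c<1$. In the conditioned case, suppose also that its means satisfy $|\mu_r|\le\frac12\sqrt{\log n}$. With prior probability at least $\exp\{-N(\log n)^C\}$,*
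$$h(f_P,q)\le Cn^{-1/2}\qquad\text{and}\qquad f_P\ge\varphi(\cdot;0,I/5)/(2n).$$

*Proof.* Since $G(\Theta_n)$ is bounded away from zero, conditioning multiplies the density on $\Theta_n$ by a factor between one and a constant. The arguments below therefore cover both cases.

(a) The variable $-\log\sum_{r>H}w_r$ is gamma with shape $H$ and rate $\delta_0$. It is below $b\log n$ with probability at most $(\delta_0b\log n)^H/H!\le e^{-H}$. The second constraint follows from G2 and Chernoff's bound.

(b) The shell $2^i\le|\theta|<2^{i+1}$ splits into at most $(2^in^b)^C$ cells on which $\varphi(\cdot;\theta)$ has $L_1$ diameter at most $n^{-b}$. By G2 the shell has mass at most $C2^{-ci}$. Hölder's inequality gives
$$\sum G(\text{cell})^t\le C\sum_i(2^in^b)^{C(1-t)}2^{-cit}\le n^{C'}$$
for $t$ close to one. Now specify the cell of each of $\theta_1,\dots,\theta_H$, and specify each of $w_1,\dots,w_H$ to within $n^{-b}/H$. The resulting sets have $L_1$ diameter at most $4n^{-b}$. The sum of the $t$th powers of their probabilities is at most $(2Hn^b)^Hn^{C'H}$.

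(c) Put $\eta=1/n$ and write
$$q'=(1-\eta)q+\eta\varphi(\cdot;0,I/5)=\sum_{r\le K}w_r^*\varphi(\cdot;\theta_r^*),\qquad K\lesssim N.$$
Let $O_r$ be the set of $\theta$ with
$$(1+\eta)\Sigma_r^*\le\Sigma\le(1+2\eta)\Sigma_r^*,\qquad|(\Sigma_r^*)^{-1/2}(\mu-\mu_r^*)|\le\eta.$$
In the conditioned case $O_r\subset\Theta_n$. The inequality $|v+e|^2/(1+\eta)\le|v|^2+|e|^2/\eta$ shows that $\varphi(\cdot;\theta)\ge(1-C\eta)\varphi(\cdot;\theta_r^*)$ on $O_r$.

Each $O_r$ has volume at least $n^{-C}$. By G1 and (3.1), the event that $\theta_r\in O_r$ for all $r\le K$ has probability at least $\exp\{-N(\log n)^C\}$.

The joint density of $w_1,\dots,w_K$ is at least $\delta_0^K(1-\sum_{r\le K}w_r)^{\delta_0-1}$. Hence the independent event
$$0\le w_r-(1-\eta)w_r^*\le\eta/(2K)\qquad(r\le K)$$
has probability at least $n^{-CK}$. On the intersection of the two events $f_P\ge(1-C\eta)q'$, which gives both conclusions. $\square$

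**Lemma 4.** *Let $f_0$ satisfy (2.3), let $s>0$, and put $N=n^{1/(2s+1)}$. Suppose a prior $\Pi$, possibly depending on $n$, gives mass at least $\exp\{-N(\log n)^C\}$ to densities with*
$$h(f_0,f)\lesssim N^{-s}\qquad\text{and}\qquad f(x)\ge n^{-C}e^{-C|x|^2}.$$
*Then there is $H$ with $N\le H\lesssim N$ for which the following hold.*

*(a) Any set of prior mass $O(e^{-H})$ has posterior mass at most $1/n$ with probability tending to one.*

*(b) Suppose the complement of such a set has a countable partition into cells of $L_1$ diameter $O(1/n)$ with $\sum_A\Pi(A)^t\le e^{CH\log n}$, for a fixed $t\in[1/2,1)$. Then the posterior contracts at rate $N^{-s}$ up to logarithms.*

*Proof.* The inequality $y\log y-y+1\le C(\sqrt y-1)^2(1+\log_+y)$ gives
$$\int f_0\log\frac{f_0}f\le C\int(\sqrt{f_0}-\sqrt f)^2\Big(1+\log_+\frac{f_0}f\Big).$$
For the densities in the hypothesis, split the integral at $|x|=(\log n)^{2/\tau}$. By (2.3) it is $\lesssim N^{-2s}$. So for some $\varepsilon=N^{-s}(\log n)^C$, the Kullback–Leibler ball of radius $\varepsilon^2$ has prior mass at least $e^{-n\varepsilon^2}$.

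Let $R_n(f)$ be the likelihood ratio of $f$ to $f_0$ for the sample. On that ball, the positive part of $-\log R_n(f)$ has mean at most $n\varepsilon^2+1$. Jensen's and Markov's inequalities give
$$\int R_n\,d\Pi\ge\exp\{-n\varepsilon^2(1+\log n)\}\tag{6.1}$$
with probability at least $1-2/\log n$. Take $H=\lceil3n\varepsilon^2\log n\rceil$. Since $E\int_AR_n\,d\Pi\le\Pi(A)$, Markov's inequality and (6.1) prove (a).

For (b), put $\delta=\varepsilon(\log n)^2$ and consider a cell $A$ that contains a density farther than $\delta$ from $f_0$. The cell has Hellinger diameter $O(n^{-1/2})$, and Hellinger balls are convex. Every mixture $f$ of its members thus has $h(f,f_0)\ge\delta/2$. By Hölder's inequality,
$$\int f^tf_0^{1-t}\le\Big(\int\sqrt{ff_0}\Big)^{2(1-t)}\le e^{-(1-t)\delta^2/4}.$$
The quantity $\Pi(A)^{-1}\int_AR_n\,d\Pi$ is a product of successive predictive likelihood ratios, and each predictive density is such a mixture. Iterated conditioning gives
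$$E\Big(\int_AR_n\,d\Pi\Big)^t\le\Pi(A)^te^{-(1-t)n\delta^2/4}.$$
Sum over these cells, using subadditivity of $y\mapsto y^t$. Since $H\log n=o(n\delta^2)$, Markov's inequality and (6.1) show that their total posterior mass is at most $e^{-cn\delta^2}$ with probability tending to one. The excluded set has posterior mass $o(1/n)$ by the argument for (a). This proves (b). $\square$
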